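# The Statistics of Spectral Shifts due to the Resampling of an Arbitrary Set of Matrix Elements

Claude

*Autonomous unpublished manuscript*

## Abstract

Take a real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) $N\times N$ Wigner matrix with i.i.d. subgaussian entries, symmetrically distributed in the complex case. Replace the entries in an arbitrary prescribed symmetric set $S$ by independent copies, and put $t=|S|/N$. We prove that Krein's spectral shift at any bulk energy has variance $\frac{2}{\beta\pi^2}\log(1+t)+O(1)$, whatever the rank of the perturbation. If $t\to\infty$, however slowly, the shift is asymptotically Gaussian, and its variance is given up to $o(1)$ in terms of two determinants built from $S$. Using a theorem of Bourgade and Huang, we also show that the two local eigenvalue processes become independent if and only if $t\to\infty$. For resampled rows and columns this proves, in the bulk and for $\beta=1,2$, the logarithmic law found numerically by Dietz, Schanz, Smilansky and Weidenmüller, and gives its corrections.

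## 1 Introduction

How far do the eigenvalues of a Hermitian matrix move when a part of the matrix is changed? Weyl's interlacing theorem bounds the change of the counting function, Krein's spectral shift, by the rank of the perturbation. For random matrices the typical shift is much smaller. Dietz, Schanz, Smilansky and Weidenmüller [1] asked for its statistics and examined two extreme cases. For $r$ randomized diagonal elements, perturbation theory gave a variance of order $(r/N)^{1/2}$. For $r$ randomized rows and columns, simulations gave $\frac{2}{\beta\pi^2}\log r$ plus a constant. They left open the derivation of this law, its corrections, and the perturbations that lie between the two cases. Here we treat all resampling patterns at once.

Several neighbouring problems have been studied. The joint fluctuations of smooth linear statistics of overlapping submatrices were found by Borodin and Kargin [2, 3]. Cycle sums like those behind our determinants occur in [4]. Local limits of minor processes are treated in [5, 6]. Bao, Cipolloni, Erdős, Henheik and Kolupaiev [7] proved a decorrelation transition for minors at the edge, and outlined a logarithmic covariance and the independence of gaps in the bulk. Kolupaiev [8] proved independence of bulk statistics under a weak decorrelation condition imposed on all entries. When the whole matrix is resampled, the leading order of our result is the known central limit theorem for the counting function [9, 10]. Resampling of randomly chosen entries or blocks has been studied for eigenvectors [11, 12], and [12] raises the question of deterministic patterns in that setting.

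We first describe the matrices and their perturbations, and then state the results.

### 1.1 Wigner matrices and resampling patterns

The entries $\sqrt N H_{ab}$, $a\le b$, of the Hermitian matrix $H$ are independent and centred, with subgaussian laws that do not depend on $N$. We consider three cases.

*(i) Real Wigner matrices, $\beta=1$.* These entries are real and i.i.d. with variance one.

*(ii) Complex Wigner matrices, $\beta=2$.* Above the diagonal, all real and imaginary parts are i.i.d. and symmetric, with variance $1/2$. The diagonal entries are i.i.d. with variance one. This includes the GUE.

*(iii) The GOE, $\beta=1$,* with variance one off the diagonal and two on it.

In each case the law of $H$ is invariant under relabelling of the basis. We put
$$\sigma^2=N\,\mathbb EH_{11}^2,\qquad \kappa=N^2\,\mathbb E|H_{12}|^4-1-2/\beta .$$
The Gaussian ensembles have $\sigma^2=2/\beta$ and $\kappa=0$. The limiting density $\rho$ is the semicircle on $[-2,2]$. We write energies as $E=2\cos\theta$ with $0<\theta<\pi$, so the variable $\lambda$ of [1] is $\cos\theta$.

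A *pattern* is any deterministic symmetric set $S\subset\{1,\dots,N\}^2$. The matrix $\tilde H$ agrees with $H$ outside $S$ and with an independent copy of $H$ on $S$. A tilde always refers to $\tilde H$. We define
$$t=\frac{|S|}{N},\qquad \varepsilon=\frac{|S|}{N^2},\qquad \tau=\frac{\#\{a:(a,a)\in S\}}N,\qquad P_{ab}=\frac1N\,\mathbf 1\{(a,b)\notin S\}.$$

### 1.2 The measures of spectral variation and their laws

Let $\lambda_j$ be the eigenvalues of $H$ and let $\mathcal N(E)=\#\{j:\lambda_j\le E\}$. The spectral shift is $\Delta(E)=\tilde{\mathcal N}(E)-\mathcal N(E)$, and it has mean zero. Limits are taken as $N\to\infty$ along any sequence of patterns. We write $\gamma$ for Euler's constant and set $c_1=1-\pi^2/8$, $c_2=1$.

**Theorem 1.** *In cases (i)–(iii), the following holds uniformly for $E$ in compact subsets of $(-2,2)$.*

*(a) Uniformly over all patterns,*
$$\mathbb E\Delta(E)^2=\frac{2}{\beta\pi^2}\log(1+t)+O(1).\tag{1}$$
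*If $t\to0$, then $\mathbb E\Delta(E)^2\to0$.*

*(b) If $t\to\infty$, then*
$$\begin{aligned}\mathbb E\Delta(E)^2={}&\frac{2}{\beta\pi^2}\left[\log\left(8N\sin^3\theta\,\frac{\det(1-P)}{|\det(1-e^{2i\theta}P)|}\right)+\gamma+c_\beta\right]\\&+\frac{2(\sigma^2-2/\beta)\,\tau\sin^2\theta+\kappa\,\varepsilon\sin^22\theta}{\pi^2}+o(1).\end{aligned}\tag{2}$$

**Theorem 2.** *In cases (i)–(iii), fix $|E|<2$ and let $t\to\infty$. Then $\Delta(E)\big/\big(\frac{2}{\beta\pi^2}\log t\big)^{1/2}$ converges in law to a standard Gaussian variable.*

A finer measure of the variation is the joint law of the local process $\mu_N=\sum_j\delta_{N(\lambda_j-E)}$ and its counterpart $\tilde\mu_N$.

**Theorem 3.** *In cases (i)–(iii), fix $|E|<2$. The pair $(\mu_N,\tilde\mu_N)$ converges in law to two independent $\mathrm{Sine}_\beta$ processes of density $\rho(E)$ if and only if $t\to\infty$.*

We split the counting function at an energy scale comparable to $\varepsilon$. The coarse part produces the determinants (Section 3). The main task is to show that the retained entries carry no information about the fine part, down to individual levels (Section 4).

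For this we combine two ideas. One is a second moment estimate for the Fourier spectrum of a function of independent variables, in the spirit of [13, 14]. The other is that the coarse fluctuations act on the fine structure as a random translation. This is a Mermin–Wagner mechanism (compare [15]), and Gaussian smoothing of this kind appears in [16].

The random matrix inputs are the optimal local law, fixed energy universality [16] and, for Theorem 3 only, the characterization of $\mathrm{Sine}_\beta$ in [17]. Each is stated where it is used.

## 2 Resolvent bounds and a weighted loop equation

We write $\|\cdot\|$ for the $L^2$ norm, and $a\lesssim b$ for $a\le Cb$. For a random variable, $Y=O(a)$ means that $(\mathbb E|Y|^p)^{1/p}\le C_pa$ for every $p$. Constants never depend on $N$ or $S$.

The real part of $z$ stays in a compact subset of $(-2,2)$. Unless stated otherwise, $\eta=\operatorname{Im}z$ lies in $[c/N,1/c]$ for an arbitrary fixed $c>0$. Put $\psi=(N\eta)^{-1/2}$, so that $N^{-1/2}\lesssim\psi\lesssim1$.

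### 2.1 Resolvent bounds

Let $G(z)=(H-z)^{-1}$, and let $m(z)$ be the Stieltjes transform of $\rho$, so that $m^2+zm+1=0$. Define
$$X(z)=\operatorname{Tr}G(z)-Nm(z),\qquad L(z)=\sum_j\log(\lambda_j-z)-N\!\int\!\log(x-z)\rho(x)\,dx .$$
Then $L'=-X$. The optimal local law states that
$$X(z)=O(1/\eta).\tag{3}$$
For the $p$-th moment and $N\eta\ge C_p$, this is [18, Eq. (1.4)] in case (i), [19, Theorem 2] in case (ii), and [10, Theorem 1.1] in case (iii). For the GOE with $\eta$ of order one it is classical [20]. It extends to all smaller $\eta$, because $\eta|f(E+i\eta)|$ is nondecreasing in $\eta$ for every Stieltjes transform $f$ of a positive measure.

**Lemma 1.** *We have $G_{ab}=m\delta_{ab}+O(\psi)$. For $(\log N)^{-9}\le N\eta\le1$ we have $G_{ab}=O(1/(N\eta))$. These bounds and (3) are stable: they hold for the supremum over all changes of two prescribed entries of $H$ by at most $d$, for any random $d=O(N^{-1/2})$.*

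*Proof.* Let $G^{(a)}$ be the resolvent with row and column $a$ removed. Schur's formula, the moment bounds for quadratic forms, the Ward identity $\sum_b|G_{ab}|^2=\operatorname{Im}G_{aa}/\eta$, interlacing and (3) give
$$1/G_{aa}=1/m+O(\psi).$$
Since $|m|\le1$, it follows that $\mathbb P(|G_{aa}|>2)\le C_p\psi^p$. By monotonicity, for $x\ge1$,
$$\mathbb P(|G_{aa}(E+i\eta)|>2x)\le\mathbb P(|G_{aa}(E+ix\eta)|>2)\le C_px^{-p/2}.$$
Hence $G_{aa}=O(1)$, and then $G_{aa}=m+O(\psi)$. The same argument applies to $G^{(a)}$. For $a\ne b$ we get $G_{ab}=-G_{aa}\sum_{l\neq a}H_{al}G^{(a)}_{lb}=O(\psi)$.

For $N\eta\le1$, use monotonicity and $|\partial_\eta G_{ab}|\le|G_{aa}G_{bb}|^{1/2}/\eta$.

For stability, let $g$ be the largest modulus of an entry of $G$ on the at most six indices involved. If $dg$ is small, the resolvent identity changes these entries by at most $Cdg^2$. The opposite event has probability smaller than any power of $N$, and there we use $|G_{ab}|\le1/\eta$. The trace changes by at most $C/\eta$, by interlacing. ∎

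Write $H=\sum_\alpha h_\alpha A_\alpha$ with independent real coordinates $h_\alpha$. Each $A_\alpha$ is $|a\rangle\langle a|$, or $|a\rangle\langle b|+|b\rangle\langle a|$, or, if $\beta=2$, $i|a\rangle\langle b|-i|b\rangle\langle a|$. Put $g_\alpha=\partial_\alpha L=\operatorname{Tr}GA_\alpha$.

By Lemma 1, all derivatives of $L$ in these coordinates are $O(1)$. For off-diagonal $\alpha$, the formula $\partial_\alpha^kL=(-1)^{k-1}(k-1)!\operatorname{Tr}(GA_\alpha)^k$ gives
$$g_\alpha=O(\psi),\quad \partial_\alpha^2L=-2m^2+O(\psi),\quad \partial_\alpha^3L=6m^2g_\alpha+O(\psi^2),\quad \partial_\alpha^4L=-12m^4+O(\psi).\tag{4}$$
If $\alpha,\alpha'$ belong to different off-diagonal entries, then $\partial_\alpha\partial_{\alpha'}L=O(\psi)$. Cauchy's formula gives corresponding bounds for $\eta X$. All these bounds are stable, which justifies the Taylor expansions below.

### 2.2 Averaging over entries

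Let $\mathbb E_e$ average over the entry $e=\{a,b\}$, and put $Q_e=1-\mathbb E_e$. These are commuting orthogonal projections. The conditional expectation given the retained entries is $\Gamma=\prod_{e\in S}\mathbb E_e$. For a function $f$ of $H$,
$$\tfrac12\|f-\tilde f\|^2=\|(1-\Gamma)f\|^2\le\sum_{e\in S}\|Q_ef\|^2.\tag{5}$$
Define
$$\mathcal E(f)=\sum_e\|Q_ef\|^2,\qquad \mathcal A(f)=\sum_{e\sim e'}\|Q_eQ_{e'}f\|^2 .$$
Both sums run over off-diagonal entries only. The second runs over ordered pairs of distinct entries that share an index. If the first and the mixed second derivatives of $f$ in these entries are stably $O(\psi)$, then
$$\mathcal E(f)+\mathcal A(f)\lesssim N\psi^2=1/\eta.\tag{6}$$
This applies to $L(z)$ and to $\eta X(z)$. In the same way, (5) gives
$$\|(1-\Gamma)L(z)\|^2\lesssim\varepsilon/\eta+\tau.\tag{7}$$

### 2.3 The loop equation

Let $v_\alpha=1/(\beta N)$ off the diagonal and $v_\alpha=2/(\beta N)$ on it. Define
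$$\mathcal D_z=\sum_\alpha v_\alpha g_\alpha(z)\,\partial_\alpha,\qquad \mathcal L(z)=\sum_\alpha\big(h_\alpha g_\alpha-v_\alpha\partial_\alpha g_\alpha\big).$$
Direct computation gives
$$\mathcal D_z\operatorname{Tr}\phi(H)=\frac2{\beta N}\operatorname{Tr}G(z)\phi'(H)\tag{8}$$
and
$$\begin{aligned}\mathcal L&=N+z\operatorname{Tr}G+\frac{(\operatorname{Tr}G)^2+(2/\beta-1)\operatorname{Tr}G^2}{N}\\&=(z+2m)X+\frac{X^2}N+\Big(\frac2\beta-1\Big)\Big(\frac{X'}N+m'\Big).\end{aligned}\tag{9}$$
The next lemma allows an arbitrary weight $u$, which need not be smooth.

**Lemma 2.** *Let $\psi\lesssim b\lesssim1$. Suppose that, stably, $\Psi$, $\partial_\alpha\Psi$ and $\partial^2_\alpha\Psi$ are $O(1)$ for all $\alpha$, and $\partial_\alpha\Psi=O(b)$ for off-diagonal $\alpha$. Then, for every $u\in L^2$,*
$$\big|\mathbb E\,u\,(\mathcal L(z)\Psi-\mathcal D_z\Psi)\big|\lesssim\big(\mathcal E(u)/\eta\big)^{1/2}+N^{1/2}b\,\|u\|.$$

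*Proof.* With $\Phi_\alpha=g_\alpha\Psi$, the bracket equals $\sum_\alpha(h_\alpha\Phi_\alpha-v_\alpha\partial_\alpha\Phi_\alpha)$. The diagonal terms sum to $m\Psi\operatorname{Tr}H+O(N^{1/2}\psi)$, which is $O(N^{1/2}b)$.

For off-diagonal $\alpha$, let $\mathbb E_\alpha$ average over $h_\alpha$. By (4), $\partial_\alpha^2\Phi_\alpha=O(b)$. Taylor's formula therefore gives $\mathbb E_\alpha(h_\alpha\Phi_\alpha)=v_\alpha\partial_\alpha\Phi_\alpha+O(N^{-3/2}b)$. What remains is
$$\sum_\alpha\mathbb E\,u\,(1-\mathbb E_\alpha)(h_\alpha\Phi_\alpha)=\sum_\alpha\mathbb E\,[(1-\mathbb E_\alpha)u]\,h_\alpha\Phi_\alpha .$$
By Cauchy–Schwarz this is $\lesssim\mathcal E(u)^{1/2}(N\psi^2)^{1/2}$. ∎

We now fix $E$ and decompose the counting function into scales. Put
$$\ell(\eta)=\operatorname{Im}L(E+i\eta),\qquad \ell(0)=-\pi\Big(\mathcal N(E)-N\!\int_{-2}^E\!\rho\Big),$$
$$R_\eta=\ell(0)-\ell(\eta),\qquad F_\eta=\eta\operatorname{Re}X(E+i\eta).$$
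We call $\ell(\eta)$ the coarse part and $R_\eta$ the fine part. We have $\pi\Delta=\ell(0)-\tilde\ell(0)$ and $\eta\,\partial_\eta R_\eta=F_\eta=O(1)$.

Let $\nabla_\eta=\frac{\eta}{2\sin\theta}\sum_\alpha v_\alpha\operatorname{Im}g_\alpha(E+i\eta)\,\partial_\alpha$. Since $z+2m=2i\sin\theta+O(\eta)$, the imaginary part of Lemma 2 reads
$$\big|\mathbb E\,u\,(F_\eta\Psi-\nabla_\eta\Psi)\big|\lesssim\big(\eta\,\mathcal E(u)\big)^{1/2}+\Big(N^{1/2}\eta\, b+\frac1{N\eta}\Big)\|u\|.\tag{10}$$
Finally, (8), (3) and the identity $G(z)G(z')=(G(z)-G(z'))/(z-z')$ give, for $\eta,\eta'\in[1/N,1]$,
$$\nabla_\eta\,\ell(\eta')=\frac{\eta\operatorname{Tr}[\operatorname{Im}G(E+i\eta)\operatorname{Im}G(E+i\eta')]}{\beta N\sin\theta}=\frac{\eta}{\beta(\eta+\eta')}+O\Big(\eta+\frac1{N\eta'}\Big).\tag{11}$$
For two points in the same half plane we used $X'=O(\eta^{-2})$ along the segment joining them.

## 3 The spectral variation on coarse scales

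In this section $t\to\infty$ and $\delta\in(0,1)$ is fixed. Constants may depend on $\delta$. We take $z=E+i\eta$ with $\delta\varepsilon\le\eta\le1/c$, and $w\in\{z,\bar z\}$. We write $m=m(z)$, $\hat m=m(w)$ and $\zeta=m\hat m$.

Let $p_1\ge p_2\ge\dots$ be the eigenvalues of $P$. The entries of $P$ are nonnegative, and both $\operatorname{Tr}P^2$ and the mean row sum equal $1-\varepsilon$. Hence
$$1-\varepsilon\le p_1\le(1-\varepsilon)^{1/2},\qquad |p_j|\le2^{-1/2}\quad(j\ge2).\tag{12}$$
In particular $|1-m^2p_j|\gtrsim1$, down to $\eta=0$. We shall also use
$$1-|m|^2=\frac{\eta|m|^2}{\operatorname{Im}m},\qquad z-w=(m-\hat m)\frac{1-\zeta}\zeta.\tag{13}$$

Our tool is the cumulant expansion [21]. For a centred variable $h$ with cumulants $\kappa_j$, the difference
$$\mathbb E\,hf(h)-\sum_{j=1}^k\frac{\kappa_{j+1}}{j!}\,\mathbb Ef^{(j)}(h)$$
is bounded by $C_k\,\mathbb E\big[(|h|^{k+2}+\mathbb E|h|^{k+2})\sup_{|x|\le|h|}|f^{(k+1)}(x)|\big]$.

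### 3.1 The product of two resolvents

Write $G=G(z)$ and $\tilde G=\tilde G(w)$. Put $T_{ab}=\mathbb E\,G_{ab}\tilde G_{ba}$ and $B=P(1-\zeta P)^{-1}$.

**Lemma 3.** $\operatorname{Tr}PT=\zeta\operatorname{Tr}B+O(\psi/\eta)$.

*Proof.* Define the matrix $W=(1-\zeta P)T-\zeta I$. We must bound $\operatorname{Tr}BW$. Lemma 1 gives $W_{aa}=O(\psi)$.

For $a\ne b$, multiply $zG_{ab}=\sum_lH_{al}G_{lb}$ by $\tilde G_{ba}$ and expand with $k=1$. This gives
$$zT_{ab}=-\mathbb E\Big[\frac{\operatorname{Tr}G}N\,G_{ab}\tilde G_{ba}\Big]-\sum_lP_{al}\,\mathbb E\big[G_{lb}\tilde G_{bl}\tilde G_{aa}\big]+O(\psi^3).$$
Indeed, the terms with $l\in\{a,b\}$ not shown here are $O(\psi^2/N+N^{-3/2})$. For $l\notin\{a,b\}$, the additional terms for $\beta=1$ contain three off-diagonal factors. The remainders contain two, and so sum to $O(N^{-1/2}\psi^2)$. Since $z+m=-1/m$, we obtain $W_{ab}=O(\psi^3)$.

Suppose $w=z$. Then $(1-\zeta P)^{-1}$ is bounded, and the rows of $P$ have length at most $N^{-1/2}$. So $B=P+\zeta P(1-\zeta P)^{-1}P$ has entries $O(1/N)$. Thus $|\operatorname{Tr}BW|\lesssim N\psi^3+\psi\lesssim\psi/\eta$.

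Suppose $w=\bar z$. The Neumann series only gives $|B_{ab}|\lesssim1/(N\eta)$, but $B$ is close to a constant matrix. Let $\bar B$ be the mean of its entries. Then
$$\sum_{a,b}|(PBP)_{ab}-\bar B|\le\max|B_{kl}|\sum_{a,b,k,l}\big(N^{-2}-P_{ak}P_{lb}\big)\lesssim\frac{\varepsilon N}\eta\lesssim N.$$
Since $B=P+\zeta P^2+\zeta^2PBP$, it follows that
$$\operatorname{Tr}BW=\zeta^2\bar B\sum_{a,b}W_{ab}+O(\psi/\eta).\tag{14}$$

To estimate the last sum, put $T_a=\sum_bT_{ab}=\mathbb E(G\tilde G)_{aa}$ and $x_a=1-\sum_bP_{ab}$. Then
$$\sum_{a,b}W_{ab}=(1-\zeta)\sum_aT_a+\zeta\sum_ax_aT_a-\zeta N.$$
We compare this with the exact identity
$$\operatorname{Tr}G-\operatorname{Tr}\tilde G=(z-w)\operatorname{Tr}G\tilde G+\sum_{(a,b)\in S}(\tilde H_{ab}-H_{ab})(G\tilde G)_{ba}.$$
The entries of $G\tilde G$ are stably $O(1/\eta)$, by the Ward identity. Expanding with $k=1$, an off-diagonal term of the sum over $S$ has mean
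$$(mT_a-\hat mT_b)/N+O(\psi/(N\eta)).$$
A diagonal term has mean $O(1/(N\eta))$. Hence
$$N(m-\hat m)=(z-w)\sum_aT_a+(m-\hat m)\sum_ax_aT_a+O(1/\eta+N\psi).$$
By (13) and $|m-\hat m|\gtrsim1$, this says that $\sum W_{ab}=O(N\psi)$. Insert this in (14). ∎

### 3.2 The determinant

Put $\Xi=L-\tilde L$. For $|\zeta|<1$ define
$$\mathcal V(\zeta)=\frac4\beta\log\frac{\det(1-\zeta P)}{1-\zeta}+2\Big(\sigma^2-\frac2\beta\Big)\tau\zeta+\kappa\varepsilon\zeta^2,\qquad\mathcal V(0)=0 .$$

**Proposition 4.** *For $\eta=\delta\varepsilon$, we have $\mathbb E\,\Xi(z)\Xi(w)=\mathcal V(\zeta)+o(1)$.*

*Proof.* First let $\delta\varepsilon\le\eta\le1/c$, and write $\Xi=\Xi(w)$. We have $\mathbb E\Xi=0$, and $\|\Xi\|\lesssim1$ by (7). In $\mathbb E\,\mathcal L(z)\Xi$ we expand each term $\mathbb E\,h_\alpha g_\alpha\Xi$, with $k=3$ off the diagonal and $k=1$ on it. The remainders sum to $O(N^{-1/2})$. Note that
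$$\partial_\alpha\Xi=g_\alpha(w)-\mathbf 1_{\alpha\notin S}\,\tilde g_\alpha(w).$$

*Second cumulants.* With the variances $v_\alpha$, what survives is
$$\mathbb E\,\mathcal D_z\Xi=\frac2\beta\Big[\frac1N\mathbb E\operatorname{Tr}G(z)G(w)-\operatorname{Tr}PT\Big]=\frac2\beta\Big[\frac\zeta{1-\zeta}-\zeta\operatorname{Tr}B\Big]+O(\psi/\eta).$$
The true diagonal variance adds
$$\frac{\sigma^2-2/\beta}N\sum_{\alpha\ \mathrm{diagonal}}\mathbb E\,\partial_\alpha(g_\alpha\Xi)=(\sigma^2-2/\beta)\tau\zeta+O(\psi).$$

*Third cumulants.* These vanish for $\beta=2$. For $\beta=1$ they are all equal, and $O(N^{-3/2})$. We have $|\sum_{a\ne b}G_{ab}|\le2N/\eta$, so $\mathbb Eg_\alpha=O(\psi^2)$ by relabelling invariance. Then (4) gives
$$\mathbb E\,\partial_\alpha^2(g_\alpha\Xi)=6m^2\,\mathbb E\,g_\alpha\Xi+O(\psi^2).$$
Summing over $\alpha$ and using the bound on $\sum_{a\ne b}G_{ab}$ again, the total is $O(N^{-1/2}/\eta)$.

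*Fourth cumulants.* Each equals $\kappa/(\beta N^2)$. By (4), $\mathbb E\,\partial_\alpha^3(g_\alpha\Xi)=12\zeta^2\mathbf 1_{\alpha\in S}+O(\psi)$. The total is $\kappa\varepsilon\zeta^2+O(\psi)$.

Combining these with (9) yields
$$(z+2m)\,\mathbb E\,X(z)\Xi(w)=\tfrac12\zeta\mathcal V'(\zeta)+O(\psi/\eta).$$
The pair $(H,\tilde H)$ is exchangeable, and $m'=-m/(z+2m)$. Therefore
$$\partial_z\,\mathbb E\,\Xi(z)\Xi(w)=-2\,\mathbb E\,X(z)\Xi(w)=\partial_z\mathcal V(m(z)m(w))+O(\psi/\eta).$$
The same holds for $\partial_w$. Integrate in $\eta$ from $\delta\varepsilon$ to $1/c$. The error is $O(t^{-1/2})$.

At the upper end, $\mathcal V(\zeta)=O(c^2)$. Also $\|\Xi\|^2=O(c^2)$. This follows from (5) and the deterministic bounds $\sum_\alpha|g_\alpha|^2\le CN/\eta^2$ and $|\partial_\alpha^2L|\le C/\eta^2$. The constants in these two estimates do not depend on $c$. Let $N\to\infty$ and then $c\to0$. ∎

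## 4 The spectral variation on fine scales

### 4.1 Slowly varying functions do not see the fine part

**Proposition 5.**

*(a) If $(\log N)^{-8}\le y\le1$ and $\eta\le y/N$, then $\|R_\eta\|\lesssim y^{1/4}$.*

*(b) Let $\|u\|\le1$ and $\mathcal E(u)\le K$, where $1\le K\le N$. Then, for $0<\eta\le1$,*
$$|\mathbb E\,uR_\eta|\lesssim(K\eta)^{1/2}+\log^{-2}(2N/K).$$

*Proof.* Put $J=N/K$ and $\Lambda=\log J$, and assume first that $J$ is large. We pass to microscopic units:
$$x_j=N(\lambda_j-E),\qquad \xi(w)=N^{-1}X(E+w/N)=O(1/\operatorname{Im}w),\qquad e(w)=\mathbb E\,u\,\xi(w).$$
Call an error *negligible* if it is $O(J^{-1/8}\Lambda^C)$ for some $C$. The first two steps prove
$$|e(iy)|\lesssim\Lambda^{-4}\qquad\text{for }\Lambda^{-8}\le y\le\Lambda^2.\tag{15}$$

*Step 1: far from the axis.* Let $\Lambda^{1/4}\le y\le\Lambda^2$ and $r\le1/2$. Put $a_0=0$ and, for $n\ge1$,
$$a_n(r)=y^n\sup_{|w_j-iy|\le ry}|\mathbb E\,u\,\xi(w_1)\cdots\xi(w_n)|\lesssim1 .$$
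Apply Lemma 2 at $z=E+w_1/N$ with $\Psi=\xi(w_2)\cdots\xi(w_n)$ and $b=1$, and divide by $N$. The error is $O(J^{-1/2})$. By (8) and (9),
$$\frac{\mathcal L}N=(z+2m)\xi+\xi^2+\Big(\frac2\beta-1\Big)\xi'+O(N^{-1}),$$
$$\frac{\mathcal D_z\xi(w_j)}N=-\frac2\beta\,\partial_{w_j}\frac{\xi(w_1)-\xi(w_j)}{w_1-w_j}+O(N^{-2}).$$
Since $|z+2m|\gtrsim1$, Cauchy's estimates give, for fixed $r<r'\le1/2$,
$$a_n(r)\lesssim y^{-1}(a_{n-1}+a_n+a_{n+1})(r')+y^nJ^{-1/2}.$$
After sixteen iterations, $|e(w)|\lesssim y^{-16}\le\Lambda^{-4}$ on the disc $|w-iy|\le y/4$.

*Step 2: the random translation.* Let $y_1=J^{1/8}$ and $y_2=J^{1/4}$. Put
$$Z=\ell(y_1/N)-\ell(y_2/N)=O(\Lambda),\qquad \nabla=\int_{y_1/N}^{y_2/N}\nabla_\eta\,\frac{d\eta}\eta .$$
By (10), $\mathbb E\,u(Z\Psi-\nabla\Psi)$ is negligible whenever $\Psi$ and its first two derivatives are stably $O(\Lambda^C)$. By (11), $\nabla Z$ equals a deterministic $v\in[0,\Lambda]$ up to a negligible error. Taking the weight $1$ and $\Psi=Z^n$, we find that $\mathbb EZ^{n+1}-nv\,\mathbb EZ^{n-1}$ is negligible. Hence $Z=O(\Lambda^{1/2})$.

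By (8), $\nabla$ moves the point $x_j$ with velocity $\chi(x_j)$, where
$$\chi(x)=\frac1{\beta\sin\theta}\int_{y_1}^{y_2}\frac{y\,dy}{x^2+y^2},\qquad \chi(0)=\frac{\Lambda}{8\beta\sin\theta},\qquad |\chi(x)-\chi(0)|\lesssim\frac{\Lambda x^2}{x^2+y_1^2}.$$
Let $\Lambda^{-8}\le y\le\Lambda^{1/4}$. Since $\sum_j(x_j^2+y_1^2)^{-1}=O(1/y_1)$, we have
$$\nabla\xi^{(l)}(iy)=-\chi(0)\,\xi^{(l+1)}(iy)$$
up to a negligible error, for each fixed $l$.

Define Hermite polynomials by $q_0=1$ and $q_{n+1}(x)=xq_n(x)-vq_n'(x)$. The choice $\Psi=q_n(Z)\xi^{(l)}(iy)$ shows that
$$\mathbb E\,u\,q_{n+1}(Z)\,\xi^{(l)}(iy)+\chi(0)\,\mathbb E\,u\,q_n(Z)\,\xi^{(l+1)}(iy)$$
is negligible. Applying this $k$ times gives, up to a negligible error,
$$\chi(0)^k|e^{(k)}(iy)|=|\mathbb E\,u\,q_k(Z)\,\xi(iy)|\lesssim\Lambda^{k/2+8}.$$
Thus $|e^{(k)}(iy)|\lesssim\Lambda^{8-k/2}$.

Now expand $e(iy)$ about $i\Lambda^{1/4}$, with remainder of order $k=48$. The Taylor polynomial is $O(\Lambda^{-4})$ by Step 1 and Cauchy's estimates. The remainder is $O(\Lambda^{8-k/4})=O(\Lambda^{-4})$. This proves (15).

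*Step 3: below the level spacing.* Up to a deterministic term $O(N\eta)$, we have $R_\eta=\sum_j\arctan(\eta/(\lambda_j-E))$. A term with $\lambda_j=E$ is read as $-\pi/2$. Moreover,
$$\Big|\arctan\frac\eta x-\frac{\eta x}{x^2+\eta^2}\Big|\lesssim\frac{\eta^2}{x^2+\eta^2}.$$
Let $m_N(y)=N^{-1}\operatorname{Tr}G(E+iy/N)$ and $U(y)=y(1+|m_N(y)|)$. The function $U$ is nondecreasing. Hence, for $\eta\le y/N$ and $y\le1$,
$$|R_\eta|\lesssim U(y)\le U(1)=O(1).$$

Apply (15) with $u=1$ and $K=1$. It gives $\mathbb E\operatorname{Im}m_N(y)\lesssim1$ for $(\log N)^{-8}\le y\le1$. Since $|\partial_ym_N|\le\operatorname{Im}m_N/y$, we get $\mathbb EU(y)\lesssim y\log(2/y)$. Hölder's inequality $\|U\|\le(\mathbb EU)^{1/3}(\mathbb EU^4)^{1/6}$ now proves (a).

*Step 4: summing the scales.* By (10) with $\Psi=1$ and $b=\psi$,
$$|\mathbb E\,uF_s|\lesssim(Ks)^{1/2}+1/(Ns)\qquad(1/N\le s\le1).$$
To prove (b), split $R_\eta$ at the scales $\Lambda^{-8}/N$ and $\Lambda^2/N$. Use (a) on the lowest range, (15) on the middle range, and the last display on the highest. If $J$ is bounded, split at $1/N$ and use only (a) and the last display. ∎

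### 4.2 The variance of the fine part

**Proposition 6.** *For $1/N\le s\le1$ and $0<\eta\le s$,*
$$\mathbb E\,F_sR_\eta=\frac{\eta}{\beta(s+\eta)}+O\big(s^{1/6}+\log^{-2}(2Ns)\big).\tag{16}$$
*If $\eta\le1$ and $N\eta\to\infty$, then*
$$\|R_\eta\|^2=\frac1\beta\big[\log(N\eta\sin\theta)+\gamma+c_\beta\big]+O(\eta^{1/6})+o(1).\tag{17}$$

*Proof.* Put $x=\max(s,1/(Ns))^{1/2}$ and $\eta'=xs$, so that $\eta'\ge1/N$. By (6), Proposition 5(b) applies to a constant multiple of $F_s$ with $K=1/s$. This proves (16) for $\eta\le\eta'$.

For $\eta>\eta'$, apply (10) and (11) at scale $s$, with $u=1$, $b=(N\eta')^{-1/2}$ and
$$\Psi=R_\eta-R_{\eta'}=\ell(\eta')-\ell(\eta)=O(\log(2/x)).$$
The result is
$$\mathbb E\,F_s\Psi=\frac1\beta\Big[\frac s{s+\eta'}-\frac s{s+\eta}\Big]+O\big(x^{1/2}\log(2/x)\big)=\frac\eta{\beta(s+\eta)}+O(x^{1/3}).$$
This completes the proof of (16).

Fix a large $y$. We have $s\,\partial_s\|R_s\|^2=2\,\mathbb EF_sR_s$, and the error in (16) is integrable against $ds/s$. Therefore
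$$\|R_\eta\|^2=\|R_{y/N}\|^2+\frac1\beta\log\frac{N\eta}y+O\Big(\eta^{1/6}+\frac1{\log y}\Big).\tag{18}$$
Let $V=2R_{y/N}-R_{2y/N}$. Then $\|V\|^2=\|R_{2y/N}\|^2-4\,\mathbb E\,R_{y/N}(R_{2y/N}-R_{y/N})$, so (16) gives
$$\|V\|^2=\|R_{y/N}\|^2+\frac1\beta\Big(\log2-4\log\frac43\Big)+O\Big(\frac1{\log y}\Big)+o(1).\tag{19}$$

Proposition 5(b) with $u=1$ shows that $\mathbb EV\to0$. Up to a constant, $V=\sum_jf(x_j)$ with
$$f(x)=2\arctan(y/x)-\arctan(2y/x).$$
This function is bounded, has one jump, and decays like $|x|^{-3}$.

By fixed energy universality [16, Theorem 2.2], the correlation functions of the $x_j$ converge vaguely to those of $\mathrm{Sine}_\beta$, uniformly in the bulk. For the GOE this is classical [22]. The points with $|x_j|>A$ contribute at most $C_yA^{-1}\sum_j(1+x_j^2)^{-1}=O(C_y/A)$ to $V$. The jump can be smoothed, because the limiting second moment of the number of points in a short interval is small. Thus $\|V\|^2$ converges to the $\mathrm{Sine}_\beta$ variance, which by Fourier transformation is
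$$\frac12\int_0^\infty(1-e^{-a\omega})^4\,k_\beta(\omega)\,\frac{d\omega}{\omega^2},\qquad a=2y\sin\theta .$$

Here $k_\beta$ is the spectral form factor [22]. It satisfies $k_\beta(\omega)=2\omega/\beta+O(\omega^2)$ at zero, and
$$\int_0^\infty\Big(k_\beta(\omega)-\frac{2\omega}\beta\mathbf 1_{\omega<1}\Big)\frac{d\omega}{\omega^2}=\frac{2c_\beta}\beta .$$
The latter is the constant in the Dyson–Mehta number variance $\frac2{\beta\pi^2}(\log2\pi n+\gamma+c_\beta)+o(1)$.

Expand the fourth power and use $\int_0^1(1-e^{-a\omega})\,d\omega/\omega=\log a+\gamma+o(1)$. As $y\to\infty$, the limit of $\|V\|^2$ is then
$$\frac1\beta\Big(\log a+\gamma+c_\beta-4\log\frac43\Big)+o(1).$$
Together with (18) and (19), this proves (17). ∎

### 4.3 Every pattern removes the fine part

Let $\Phi\in L^2$ be invariant under relabelling. Its Hoeffding decomposition in the off-diagonal entries is
$$\Phi=\sum_I\Phi_I,\qquad \Phi_I=\prod_{e\in I}Q_e\prod_{e\notin I}\mathbb E_e\,\Phi .$$
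We view $I$ as a graph on $\{1,\dots,N\}$, and let $a(I)$ count its ordered pairs of distinct adjacent edges. Then
$$\mathcal E(\Phi)=\sum_I|I|\,\|\Phi_I\|^2,\qquad \mathcal A(\Phi)=\sum_Ia(I)\,\|\Phi_I\|^2 .$$
Let $\Pi_K$ be the projection onto the components with $|I|\le K$. Every $u$ in its range satisfies $\mathcal E(u)\le K\|u\|^2$.

**Lemma 7.** *For $t\ge2$ and $K\ge1$,*
$$\|\Gamma\Phi\|^2\lesssim\|\Pi_K\Phi\|^2+\Big(\frac1{K\varepsilon}+\frac1N\Big)\|\Phi\|^2+\frac{\mathcal A(\Phi)}{K^2\varepsilon},\tag{20}$$
$$\mathcal E(\Gamma\Phi)\lesssim\Big(K+\frac1\varepsilon\Big)\|\Phi\|^2+\frac{\mathcal A(\Phi)}{K\varepsilon}+\frac{\mathcal E(\Phi)}N.\tag{21}$$

*Proof.* The operator $\Gamma$ annihilates $\Phi_I$ if $I$ meets $S$, and does not increase its norm otherwise. The norm $\|\Phi_I\|$ is invariant under relabelling of $I$. In the sums over $I$ we may therefore replace $\mathbf 1\{I\cap S=\emptyset\}$ by $\mathbb P(n=0)$, where $n$ is the number of edges that a uniformly relabelled copy of $I$ has in $S$.

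Let $k=|I|$, and let $p\ge\varepsilon/2$ be the fraction of off-diagonal entries that lie in $S$. Then $\mathbb En=kp$. Two adjacent edges both land in $S$ with probability at most $p$. Two disjoint edges do so with probability at most $p^2\binom N2/\binom{N-2}2$. Chebyshev's inequality gives
$$\mathbb P(n=0)\lesssim\frac1{k\varepsilon}+\frac{a(I)}{k^2\varepsilon}+\frac1N .$$
Use this bound for $k>K$, and the bound $1$ for $k\le K$. ∎

**Proposition 8.** *Let $t\to\infty$.*

*(a) Let $Y=\ell(1/N)-\ell(\varepsilon)$. For real $q$ with $q^2\log t\lesssim1$,*
$$\big\|\Gamma e^{iqY}-t^{-q^2/(2\beta)}\big\|\lesssim|q| .$$

*(b) For $\delta\in(0,1)$, we have $\limsup\|\Gamma R_{\delta\varepsilon}\|\le C\delta^{1/6}$, with $C$ independent of $\delta$.*

*Proof.* For $1/N\le\eta\le\varepsilon$, put
$$M_\eta=\exp\Big(iq\,(\ell(\eta)-\ell(\varepsilon))+\frac{q^2}{2\beta}\log\frac\varepsilon\eta\Big),\qquad \Phi_\eta=\Big(F_\eta-\frac{iq}{2\beta}\Big)M_\eta .$$
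Then $M_\eta$ is bounded, $M_\varepsilon=1$, and $-\eta\,\partial_\eta M_\eta=iq\,\Phi_\eta$. We have $\|\Phi_\eta\|\lesssim1$, and $\mathcal A(\Phi_\eta)\lesssim1/\eta$ by (6).

By (11),
$$\nabla_\eta M_\eta=\frac{iq}{2\beta}M_\eta+O\Big(\frac\eta\varepsilon+\frac1{N\eta}\Big).$$
Apply (10) with $\Psi=M_\eta$, $b=\psi$, and $u$ in the range of $\Pi_K$. This gives
$$\|\Pi_K\Phi_\eta\|\lesssim(K\eta)^{1/2}+\frac\eta\varepsilon+\frac1{N\eta}.$$
Choosing $K=\eta^{-2/3}\varepsilon^{-1/3}$ in (20), we obtain
$$\|\Gamma\Phi_\eta\|\lesssim(\eta/\varepsilon)^{1/6}+\frac1{N\eta}.\tag{22}$$
The integral of the right side against $d\eta/\eta$ is bounded. Hence $\|\Gamma M_{1/N}-1\|\lesssim|q|$, which gives (a).

For (b), fix a large $y$ and write
$$R_{\delta\varepsilon}=R_{1/(yN)}+\Phi+\int_{y/N}^{\delta\varepsilon}F_\eta\,\frac{d\eta}\eta,\qquad \Phi=R_{y/N}-R_{1/(yN)} .$$
The first term has norm $\lesssim y^{-1/4}$, by Proposition 5(a). By (22) with $q=0$, the image of the third term under $\Gamma$ has norm $\lesssim\delta^{1/6}+1/y$.

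For the second term, $\|\Phi\|^2+\mathcal A(\Phi)/N\le C_y$. Take $K=Nt^{-1/3}$. Proposition 5(b) gives $\|\Pi_K\Phi\|\to0$, and then (20) gives $\|\Gamma\Phi\|\to0$. Finally let $y\to\infty$. ∎

## 5 Proofs of the theorems

### 5.1 The variance

Let $t\to\infty$. Fix a small $\delta$, and put $\eta=\delta\varepsilon$ and $\eta_1=\delta^{1/2}\varepsilon$. Write $A\approx A'$ if $\lim_{\delta\to0}\limsup_{N}|A-A'|=0$. By (5),
$$\pi^2\,\mathbb E\Delta^2=\|\ell(\eta)-\tilde\ell(\eta)\|^2+2\|R_\eta\|^2-2\|\Gamma R_\eta\|^2+4\,\mathbb E\big[R_\eta\,(1-\Gamma)\ell(\eta)\big].\tag{23}$$

*The first term.* By Proposition 4, it equals $\frac12\operatorname{Re}[\mathcal V(|m|^2)-\mathcal V(m^2)]+o(1)$. Here
$$m^2=e^{-2i\theta}+O(\eta),\qquad 1-|m|^2=\eta/\sin\theta+O(\eta^2).$$
By (12), the derivative of $\log\det(1-\zeta P)$ is $O(1/\varepsilon)$ on $[0,1]$, and $O(1)$ near $e^{-2i\theta}$. Writing $D=\det(1-P)/|\det(1-e^{2i\theta}P)|$, we get
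$$\|\ell(\eta)-\tilde\ell(\eta)\|^2\approx\frac2\beta\log\frac{2D\sin^2\theta}\eta+2\Big(\sigma^2-\frac2\beta\Big)\tau\sin^2\theta+\kappa\varepsilon\sin^22\theta .$$

*The second and third terms.* The second is given by (17). The third is $\approx0$ by Proposition 8(b).

*The fourth term.* Write $\ell(\eta)=\ell(\eta_1)+(R_{\eta_1}-R_\eta)$. By (6) and (7), the function $u=(1-\Gamma)\ell(\eta_1)$ satisfies $\|u\|^2\lesssim\delta^{-1/2}$ and $\mathcal E(u)\lesssim\delta^{-1/2}/\varepsilon$. Proposition 5(b) with $K=1/\varepsilon$ gives
$$|\mathbb E\,uR_\eta|\lesssim\delta^{-1/4}\big(\delta^{1/2}+\log^{-2}t\big)\approx0 .$$
Next, $\|R_{\eta_1}-R_\eta\|\lesssim\log(1/\delta)$, so $\mathbb E[(R_{\eta_1}-R_\eta)\Gamma R_\eta]\approx0$ by Proposition 8(b). Finally, by (16),
$$\mathbb E[(R_{\eta_1}-R_\eta)R_\eta]\approx\frac1\beta\int_\eta^{\eta_1}\frac{\eta\,ds}{s(s+\eta)}\approx\frac{\log2}\beta .$$

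Adding the four terms of (23), the scale $\eta$ cancels and we obtain (2). All estimates are uniform in $E$ on compact sets.

For part (a), note that (12) and $0\le\operatorname{Tr}P\le1$ give $\log D=\log\varepsilon+O(1)$. So (2) implies (1) along every sequence with $t\to\infty$. For any $t$ and fixed $y\le1$, Proposition 5(a) and (7) give, for large $N$,
$$\|\Delta\|\le Cy^{1/4}+C_y\,t^{1/2}.$$
This covers bounded $t$ as well as $t\to0$. Uniformity over patterns follows by passing to subsequences. Theorem 1 is proved. ∎

### 5.2 The distribution

By Proposition 5(a) and (7), $\pi\Delta-(Y-\tilde Y)$ is bounded in $L^2$. Given the retained entries, $Y$ and $\tilde Y$ are independent and have the same law. Proposition 8(a) therefore gives
$$\mathbb E\,e^{iq\pi\Delta}=\|\Gamma e^{iqY}\|^2+O(|q|)=t^{-q^2/\beta}+O(|q|).$$
With $q=x(\beta/(2\log t))^{1/2}$, the right side tends to $e^{-x^2/2}$. This proves Theorem 2. ∎

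### 5.3 The local processes

We use the following result of Bourgade and Huang [17, Theorem 1.5], rescaled to density $\sin\theta/\pi$. Let $\beta$ be rational. Let $\mu$ be a random locally finite counting measure with $\int(1+x^2)^{-1}d\mu<\infty$, and let $s_0$ be a real random variable. Suppose that
$$s(w)=s_0+\int\Big(\frac1{x-w}-\frac x{1+x^2}\Big)\mu(dx)$$
has locally bounded moments of all orders on $\mathbb C\setminus\mathbb R$. Suppose also that, for all $n\ge1$ and all nonreal $w_1,\dots,w_n$,
$$\mathbb E\bigg[\Big(s^2+\sin^2\theta+\big(\tfrac2\beta-1\big)s'\Big)(w_1)\prod_{j\ge2}s(w_j)+\frac2\beta\sum_{j\ge2}\partial_{w_j}\frac{s(w_1)-s(w_j)}{w_1-w_j}\prod_{l\ne1,j}s(w_l)\bigg]=0.\tag{24}$$
Then $\mu$ is the $\mathrm{Sine}_\beta$ process.

Put $s_N(w)=E/2+\int(x-w)^{-1}\mu_N(dx)$. By (3), the pairs $(s_N,\tilde s_N)$ are tight for locally uniform convergence, with bounded moments. Let $(s,\tilde s)$ be a subsequential limit. Both are Nevanlinna functions. They have no linear term, since $\mathbb E|s(iy)|\lesssim1$ for $y\ge1$. Their measures $\mu,\tilde\mu$ are the vague limits of $\mu_N,\tilde\mu_N$, and so are counting measures.

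*Suppose $t\to\infty$.* Let $\Phi=f(s_N)$, where $f$ is a smooth function of finitely many values of $s_N$, with $1\le f\le2$ and bounded derivatives. By (6), $\mathcal E(\Phi)+\mathcal A(\Phi)\lesssim N$. Then (21) with $K=Nt^{-1/2}$ shows that $u=\Gamma\Phi$ satisfies $\mathcal E(u)\lesssim Nt^{-1/2}$.

For every function $\Psi$ of $H$ we have $\mathbb E\,f(\tilde s_N)\Psi=\mathbb E\,u\Psi$. Apply Lemma 2 with $\Psi=\prod_{j\ge2}s_N(w_j)$ and $b=1$, and divide by $N$. The error is $O(t^{-1/4})$. By (8) and (9), the limit $s$ satisfies (24) under the probability measure with density proportional to $f(\tilde s)$.

Hence $\mu$ is $\mathrm{Sine}_\beta$ under every such weighting. It is therefore independent of $\tilde s$, and so of $\tilde\mu$, which has the same law.

*Suppose $t$ is bounded along a subsequence.* For fixed $y\ge1$, all first derivatives of $y\operatorname{Im}s_N(iy)$ in the coordinates are $O(y^{-1/2})$ for large $N$, by Lemma 1 and Cauchy's formula. So (5) and Fatou's lemma show that
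$$V=y\operatorname{Im}s(iy)=\int \frac{y^2}{x^2+y^2}\,\mu(dx)$$
satisfies $\|V-\tilde V\|^2\lesssim1/y$. For independent $\mathrm{Sine}_\beta$ processes we would instead have, with $a=2y\sin\theta$,
$$\|V-\tilde V\|^2=a^2\int_0^\infty e^{-2a\omega}k_\beta(\omega)\,d\omega\longrightarrow\frac1{2\beta}\qquad(y\to\infty).$$
These are incompatible, which proves Theorem 3. ∎

## 6 Rows, blocks and diagonals

We specialize to the GOE and GUE, where the second line of (2) reduces to $o(1)$.

*Rows and columns.* Resample $r$ rows and their columns, so that $\tau=r/N$. Then $\det(1-\zeta P)=1-(1-\tau)\zeta$. Whenever $r\to\infty$,
$$\mathbb E\Delta(E)^2=\frac2{\beta\pi^2}\bigg[\log r+\log\frac{8\sin^3\theta}{\sqrt{\tau^2+4(1-\tau)\sin^2\theta}}+\gamma+c_\beta\bigg]+o(1).\tag{25}$$
This is the law observed in [1], now at each bulk energy and with its corrections. It also accounts for the data collapse seen there. After subtracting the value at $r=N$ and multiplying by $\beta$, the result depends on $r$, $N$ and $\beta$ only through $\tau$.

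Formula (25) may be averaged over any closed energy window inside the bulk. The moment $M_2$ of [1] is the average over the whole spectrum, including the edges, which our theorems do not cover. Averaging (25) over that range predicts $A_\beta'-A_\beta=\frac2{\beta\pi^2}(1-\log4)$ for the constants fitted in [1].

*A square block.* Resample a principal block of size $b=xN$. Then
$$\det(1-\zeta P)=1-(1-x)\zeta-x(1-x)\zeta^2 .$$
The variance tends to zero for $b\ll\sqrt N$. For $\sqrt N\ll b\ll N$ it agrees, up to $o(1)$, with that of $r=b^2/N$ rows. The crossover mentioned in [1] therefore takes place at $b\asymp\sqrt N$.

*Diagonals.* Resampling a fixed number of diagonals can be a perturbation of full rank. Yet $t$ stays bounded, so the variance stays bounded and the two local spectra remain dependent.

## 7 Conclusions

For the ensembles considered, the size of the bulk spectral shift is set by the number of resampled entries, and not by the rank of the perturbation. The arrangement of the entries affects the variance only at order one. For $t\to\infty$ that effect is given by (2). The condition $|S|\gg N$ is also exactly what is needed to obtain a statistically independent local spectrum.

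In [1] the square root law for weak perturbations was compared with single file diffusion. Theorem 1 shows that, as more entries are resampled, the variance grows logarithmically once $t\gg1$. This is the growth law known for a tracer in Dyson's Brownian motion [23].

We have not treated the spectral edges, the symplectic class, permutations of entries, or the exact form of the crossover for $t$ of order one.
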